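# Topology Is the Only Global Obstruction to Well-Conditioned Normalising Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Flows with bounded bi-Lipschitz constants can converge to a target only if the supports of the prior and the target are homeomorphic. We prove the converse. For a prior with a smooth positive density on a compact connected manifold, we characterise all targets of well-conditioned flows: the support must be homeomorphic to that of the prior, and the target must be representable near each of its points. This holds unless the manifold or its boundary has dimension four, where it can fail. In geometric terms, we obtain a measure-preserving form of Sullivan's theorem on Lipschitz manifolds.

We then ask whether auxiliary variables remove the obstruction. For continuously indexed flows whose index distributions overlap, as Gaussians with bounded parameters do, closing the variational gap forces the same topological condition. For augmented flows with any number of Gaussian variables, it forces the supports to be homotopy equivalent.

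## 1 Introduction

A normalising flow models a target distribution $P^\star$ as the law $f\#P_Z$ of $f(Z)$, where $Z$ is drawn from a prior $P_Z$ and $f$ is invertible. Its numerical stability is governed by $\operatorname{BiLip} f$, the least $M\ge1$ such that
$$M^{-1}|z-z'|\le |f(z)-f(z')|\le M|z-z'|\qquad\text{for all } z,z'.$$
Cornish et al. (2020, Theorem 2.1) proved that if $\operatorname{supp}P_Z$ and $\operatorname{supp}P^\star$ are not homeomorphic, then $f_j\#P_Z\to P^\star$ forces $\operatorname{BiLip}f_j\to\infty$. As a remedy they proposed *continuously indexed flows* (CIFs), which draw the bijection at random from a family and are trained with an evidence lower bound (ELBO).

Their work raises two questions. Is topology the whole obstruction, so that a prior with the right topology always admits a well-conditioned flow? And do auxiliary variables escape the obstruction when the model is trained variationally?

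The first question combines two classical problems. Moser (1965) showed that diffeomorphic compact connected manifolds with smooth densities admit a measure-preserving diffeomorphism. Sullivan (1979) showed that homeomorphic closed manifolds of dimension other than four admit a bi-Lipschitz homeomorphism. One cannot simply apply these theorems in turn. The Jacobian of Sullivan's map need not be continuous, and even continuous densities cannot always be corrected by a bi-Lipschitz map (Burago & Kleiner, 1998; McMullen, 1998). Nor can the map be smoothed, since the manifolds need not be diffeomorphic.

Our main result, Theorem 2.1, shows that both conclusions can be had at once. It allows an arbitrary target, and reduces representability to one topological condition and one local condition.

Our answer to the second question is negative under natural conditioning assumptions. Theorem 3.1 shows that the homeomorphism obstruction persists for CIFs with overlapping index distributions. Combined with the converse, this means that on regular targets such CIFs represent nothing that a single flow cannot (Corollary 3.2). Theorem 3.3 shows that general augmented flows preserve the homotopy type of the support, however many Gaussian variables they use.

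## 2 A Converse to the Topological Obstruction

Throughout this section, $A\subset\mathbb R^{d_Z}$ is a compact connected smooth submanifold of dimension $n\geq 1$, possibly with boundary, and $P_Z$ has a smooth, strictly positive density on $A$. Examples are the uniform distributions on a ball, a sphere and a torus.

Write $\mathbb H^n=[0,\infty)\times\mathbb R^{n-1}$. We call a probability measure $P$ **locally standard** if every point of $\operatorname{supp}P$ has a neighbourhood $N$ in $\operatorname{supp}P$ and a bi-Lipschitz homeomorphism $\varphi$ from $N$ onto a relatively open subset of some $\mathbb H^n$, such that $\varphi\#(P|_N)$ is Lebesgue measure on $\varphi(N)$. In other words, near each point $P$ is exactly a well-conditioned flow of uniform noise.

Every positive Lipschitz density on a smooth submanifold, or on a domain with Lipschitz boundary, is locally standard: flatten the support locally and integrate the density along one coordinate. The property is preserved by bi-Lipschitz maps, so it also covers many rough supports and discontinuous densities.

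**Theorem 2.1.** *Suppose $n\ne4$, and $n\neq5$ if $\partial A\ne\emptyset$. For any probability measure $P^\star$ on $\mathbb R^{d_X}$, the following are equivalent.*

- *(a) There are maps $f_j:A\to\mathbb R^{d_X}$ with $\sup_j\operatorname{BiLip}f_j<\infty$ and $f_j\#P_Z\to P^\star$ weakly.*
- *(b) There is a bi-Lipschitz $f:A\to\mathbb R^{d_X}$ with $f\#P_Z=P^\star$.*
- *(c) $\operatorname{supp}P^\star$ is homeomorphic to $A$, and $P^\star$ is locally standard.*

The new implication is (c) ⇒ (b). The local condition cannot be dropped, by the examples of Burago and Kleiner and of McMullen.

Both dimension restrictions are also needed. Donaldson and Sullivan (1989) found closed smooth 4-manifolds $X,X'$ that are homeomorphic but not quasiconformally equivalent, and hence not bi-Lipschitz equivalent. Smooth densities on $X$ and $X'$ satisfy (c) but not (b). The same holds for $X\times[0,1]$ and $X'\times[0,1]$, because homeomorphisms preserve boundaries.

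Theorem 2.1 rests on the following result, which says that a flow with the right support can be corrected to have the right density.

**Theorem 2.2.** *Let $n\ne4$, let $P^\star$ be locally standard, and let $h:A\to\operatorname{supp}P^\star$ be a bi-Lipschitz homeomorphism. Then there is a bi-Lipschitz homeomorphism $\Psi$ of $A$, fixing $\partial A$ pointwise, such that $(h\circ\Psi)\#P_Z=P^\star$.*

We prove this by cutting $A$ into cubes and applying an extension theorem in each of them. Let $Q=[-1,1]^n$.

**Proposition 2.3.** *Let $n\ne4$ and let $h:Q\to\mathbb R^n$ be bi-Lipschitz. There is a bi-Lipschitz homeomorphism $g:Q\to h(Q)$ that equals $h$ on $\partial Q$ and is smooth with constant Jacobian in the interior. Moreover, $\operatorname{BiLip}g$ is bounded in terms of $n$ and $\operatorname{BiLip}h$.*

The idea is to leave $h$ rough on $\partial Q$, which has measure zero, and to smooth it inside with bounds that are uniform at every distance from $\partial Q$. Smoothing theory provides a smooth approximation, but gives no bounds. We obtain them by showing that, up to scaling, only finitely many local smoothing problems need to be solved, and that each has only finitely many inequivalent solutions. The resulting Jacobian is regular enough for a version of Moser's argument. The proofs are in Sections B.2–B.4 of the Supplement.

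### 2.1 Practical Implications

For regular targets, Theorem 2.1 shows that matching the topology of the prior is sufficient as well as necessary. No further global feature of the target's geometry or density can force the conditioning to diverge.

Representability by a change of variables is also a local property. Taking $h$ to be the identity in Theorem 2.2 shows that, for $n\neq 4$, a fully supported probability measure on $A$ is the image of $P_Z$ under a bi-Lipschitz homeomorphism of $A$ exactly when it is locally standard.

The map $f$ in (b) need not extend to the ambient space, since the supports may be knotted differently. It does extend after padding with zeros, by a trick of Klee (1955). Let $F$ and $G$ be global Lipschitz extensions of $f$ and $f^{-1}$. The two shears
$$(z,y)\mapsto(z,\,y+F(z)),\qquad (z,y)\mapsto(z-G(y),\,y)$$
together send $(z,0)$ to $(0,f(z))$ for $z\in A$. Each shear is a composition of finitely many shears with arbitrarily small Lipschitz constant. So (c) is also equivalent to exact representability of the padded measures by a residual flow (Chen et al., 2019) of finite depth with unrestricted Lipschitz residual functions.

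## 3 Auxiliary Variables

In this section $P_Z$ is any probability measure on $\mathbb R^d$, and may be Gaussian. We allow a sequence of targets $P_j^\star$ that converges weakly to some $P^0$. This covers a fixed target, as well as targets of full support that concentrate on a complicated set.

### 3.1 Continuously Indexed Flows

A CIF consists of a jointly measurable family of homeomorphisms $F(\cdot\,;u)$ of $\mathbb R^d$, an index kernel $p(du\mid z)$, and an inference kernel $q(du\mid x)$. It samples
$$Z\sim P_Z,\qquad U\sim p(\cdot\mid Z),\qquad X=F(Z;U).$$
Let $J$ be the law of $(X,U)$, and let $J^\star(dx,du)=P^\star(dx)\,q(du\mid x)$. Training minimises the *variational gap*
$$\Delta=D_{\mathrm{KL}}(J^\star\,\|\,J).$$
For a target of finite differential entropy, $\Delta$ is the amount by which the expected ELBO falls short of the expected log-density of the target.

We say that a sequence of CIFs has **overlapping indices** if, for every compact $K\subset\mathbb R^d$,
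$$\sup_j\sup_{z,z'\in K}D_{\mathrm{KL}}\big(p_j(\cdot\mid z)\,\|\,p_j(\cdot\mid z')\big)<\infty,$$
and the same holds for $q_j$. The index spaces are arbitrary and may change with $j$.

For a stacked CIF, the chain rule bounds this divergence by the sum of its suprema over the layers. The condition therefore holds for any fixed architecture with Gaussian kernels whose means and log-variances stay bounded. It also allows growing depth and index dimension, provided that the sum stays bounded.

**Theorem 3.1.** *Consider CIFs with overlapping indices whose variational gaps for the targets $P_j^\star$ tend to zero. Let $U_j$ be the index sampled by the $j$-th model. Then at least one of the following holds.*

- *$\operatorname{BiLip}F_j(\cdot\,;U_j)\to\infty$ in probability.*
- *Some bi-Lipschitz homeomorphism of $\mathbb R^d$ maps $\operatorname{supp}P_Z$ onto $\operatorname{supp}P^0$.*

With Theorem 2.2, this gives the following.

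**Corollary 3.2.** *Let $P_Z$ be as in Section 2 with $n=d\ne4$, and let $P^\star$ be locally standard. Suppose that CIFs with overlapping indices and uniformly bounded bi-Lipschitz constants have variational gaps for $P^\star$ tending to zero. Then $P^\star=f\#P_Z$ for a single bi-Lipschitz homeomorphism $f$ of $\mathbb R^d$.*

These results are consistent with Propositions 4.2 and 4.3 of Cornish et al. (2020), which concern the marginal of $X$ and allow the support of $p(\cdot\mid z)$ to vary with $z$. Those authors note that their Gaussian parameterisation may not realise such kernels. Theorem 3.1 shows that loss of overlap is necessary: a well-conditioned CIF can change the topology, with a vanishing gap, only if its kernels degenerate. The theorem does not rule out gains at finite accuracy.

### 3.2 Augmented Flows

Augmented flows (Huang et al., 2020; Chen et al., 2020) apply one bijection $G$ to the data and the noise together, so no individual map of the data space is invertible. Their variational gap is
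$$D_{\mathrm{KL}}\big(P^\star\otimes\gamma_k\,\|\,G\#(P_Z\otimes\gamma_k)\big),$$
where $\gamma_k$ is the standard Gaussian on $\mathbb R^k$.

**Theorem 3.3.** *Let $G_j$ be bijections of $\mathbb R^{d+k_j}$ with $\sup_j\operatorname{BiLip}G_j<\infty$, where the $k_j$ are arbitrary. If the total variation distance between $G_j\#(P_Z\otimes\gamma_{k_j})$ and $P_j^\star\otimes\gamma_{k_j}$ tends to zero, then $\operatorname{supp}P_Z$ and $\operatorname{supp}P^0$ are homotopy equivalent.*

By Pinsker's inequality, this applies when the variational gap vanishes. With a Gaussian prior, the limiting support must then be contractible, even if $k_j\to\infty$.

A closed manifold that is homotopy equivalent to a sphere or a torus of dimension $n\neq4$ is homeomorphic to it (Newman, 1966; Hsiang & Wall, 1969; in dimension three, Waldhausen, 1968, and Perelman's theorem). So for these priors, Theorems 3.3 and 2.1 show that a locally standard target on a closed manifold can be reached by well-conditioned augmented flows only if it is an exact bi-Lipschitz image of the prior.

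The proofs are in Sections B.5 and B.6.

## 4 Comparison with Related Work

### 4.1 Obstructions for Generative Models

Verine et al. (2022) and Salmona et al. (2022) give quantitative lower bounds for Lipschitz models in terms of dense regions, sparse regions and separated modes. The bounds of Salmona et al. hold in every latent dimension, so the connectedness part of Theorem 3.3 is essentially known. Theorem 3.3 extends it to the full homotopy type. Its proof uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

Iske and Schönlieb (2026) prove universal approximation by bi-Lipschitz flows whose constants may diverge. Rehman and Friesecke (2026) construct bi-Lipschitz Moser maps between densities of low regularity on a fixed domain. Neither characterises the targets reachable with bounded constants.

### 4.2 Measure-Preserving Maps

Oxtoby and Ulam (1941) construct measure-preserving homeomorphisms, without any Lipschitz control. Bi-Lipschitz versions are known for:

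- diffeomorphic supports with Hölder densities (Moser, 1965; Dacorogna & Moser, 1990), and certain rougher densities (Rivière & Ye, 1996);
- strongly star-shaped Lipschitz domains (Fonseca & Parry, 1992);
- piecewise linearly homeomorphic polyhedral manifolds (Henriques & Pak, 2004).

Each of these starts from a map with a regular Jacobian. Theorem 2.1 starts from a homeomorphism alone. It covers, for example, a torus prior with a target on a fake torus, which is homeomorphic to the torus but not piecewise linearly so. To our knowledge, Theorems 2.1 and 2.2 and Proposition 2.3 are new in this generality.

We borrow two techniques. Colouring cubes and replacing local pieces of a map by members of a finite list follows Tukia and Väisälä (1981). We combine this with the finiteness of the homotopy groups of $\mathrm{TOP}/O$, which keeps the local choices globally compatible. Solving a divergence equation by passing mass along a tree of cubes is also standard (see Diening et al., 2010).

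## 5 Conclusion and Future Work

For smooth priors on compact connected manifolds, outside the exceptional dimensions, the obstruction of Cornish et al. is the only global one. Overlapping indices do not remove it, and Gaussian augmentation retains at least its homotopy-theoretic part.

Three problems remain. Our constants come from compactness and are not explicit. The converse does not cover Gaussian priors, for which the tails impose further constraints. Finally, we do not know whether Theorem 2.2 holds in dimension four.

# Supplementary Material

## A Guide to Notation

| Symbol | Meaning |
|---|---|
| $Q$, $\Omega$ | The cube $[-1,1]^n$ and its interior |
| $\delta(x)$ | $1-\lVert x\rVert_\infty$, the distance from $x\in Q$ to $\partial Q$ |
| Embedding | A homeomorphism onto its image |
| Isotopy | A continuous path of homeomorphisms starting at the identity |
| $e^*$ | For an embedding $e$ of an open subset of $\mathbb R^n$ into $\mathbb R^n$, the smooth structure on its domain that makes $e$ a smooth embedding |
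| Near $Y$ | On some neighbourhood of $Y$ |

## B Proofs

### B.1 Preliminaries

#### B.1.1 Results from Topology

We use four published results.

**(T1) Local contractibility.** Let $U\subset\mathbb R^n$ be open and $C\subset U$ compact. Let $D,D'$ be relatively closed in $U$, with $D\subset\operatorname{int}D'$. Every embedding $p:U\to\mathbb R^n$ has a neighbourhood $\mathcal N$ in the compact-open topology with the following property. To each embedding $e\in\mathcal N$ one can continuously assign an isotopy $\psi^e_s$ of $U$, supported in a compact set independent of $e$, such that:

- $e\circ\psi_1^e=p$ on $C$;
- $\psi^p_s$ is the identity for all $s$;
- $\psi_s^e$ fixes $D$ pointwise whenever $e=p$ on $D'$.

This is Theorem 5.1 of Edwards and Kirby (1971), applied to $p^{-1}\circ e$.

**(T2) Smoothing theory.** Let $n\ne4$, let $X\subset\mathbb R^n$ be open, and let $Y\subset X$ be relatively closed. Two smooth structures on $X$ that agree near $Y$ are *isotopic rel $Y$* if some isotopy of $X$, stationary near $Y$, ends in a diffeomorphism from one to the other.

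- (a) Such an isotopy can be chosen to move each $x$ by less than $\varepsilon(x)$, for any continuous $\varepsilon>0$.
- (b) If $X$ is contractible, all smooth structures on $X$ are isotopic.
- (c) If $Y$ is a subpolyhedron and $X\setminus Y$ has compact closure in $X$, the structures that agree with a given one near $Y$ form finitely many isotopy classes rel $Y$.

For $n\ge5$, these follow from Kirby and Siebenmann (1977, Essay I, Theorem 4.1, and Essay IV, Theorem 10.1). The classes correspond to homotopy classes of maps $X\to\mathrm{TOP}/O$ that are trivial near $Y$. The space $\mathrm{TOP}/O$ is simply connected with finite homotopy groups (ibid., Essay V, §5; Kervaire & Milnor, 1963). For $n\le3$ there is only one class (Moise, 1952; Munkres, 1960; Hamilton, 1976).

**(T3) Moser's theorem** (Moser, 1965). Two smooth positive densities of equal mass on a compact connected manifold, agreeing near its boundary, are related by a diffeomorphism that is the identity near the boundary.

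**(T4) Sullivan's theorem** (Sullivan, 1979; Tukia & Väisälä, 1981, §4). Two homeomorphic compact Lipschitz $n$-manifolds are bi-Lipschitz homeomorphic, provided $n\ne4$, and $n\ne5$ if the boundary is nonempty.

#### B.1.2 Whitney Cubes

We tile $\Omega$ by the *root* cube $[-\frac12,\frac12]^n$ and, for each $k\ge1$, the dyadic cubes of side $2^{-k-1}$ in the layer $\{2^{-k-1}\le\delta\le2^{-k}\}$. For a cube $R$ of this tiling, let $\ell(R)=\min_R\delta$. Let $R^t$ be the closed $\ell^\infty$-neighbourhood of $R$ of radius $t\,\ell(R)$.

On $R^{3/4}$ we have $\ell(R)/4\le\delta\le3\ell(R)$. So if $R^{3/4}$ meets $(R')^{3/4}$, the two cubes have comparable sizes. Each cube has boundedly many such *neighbours*, in one of finitely many arrangements up to translation and scaling.

Each cube other than the root touches a cube of the preceding layer, the root being layer zero. Choose one such cube as its *parent*. The children of $R$ lie in $R^{1/2}$, and all its descendants lie in $R^1$.

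### B.2 Moser's Argument on a Cube

Call a smooth function $\rho$ on $\Omega$ *$K$-tame* if $K^{-1}\le\rho\le K$ and $|\nabla\rho|\le K/\delta$.

**Lemma B.1.** *Let $\rho_0,\rho_1$ be $K$-tame with equal integrals. There is a homeomorphism $\phi$ of $Q$, fixing $\partial Q$ and smooth on $\Omega$, that pushes $\rho_0\,dx$ to $\rho_1\,dx$. Its bi-Lipschitz constant is bounded in terms of $n$ and $K$.*

*Proof.* Constants $C$ depend only on $n$ and $K$. Put $r=\rho_0-\rho_1$. We first find a smooth vector field $v$ on $\Omega$ with
$$\operatorname{div}v=r,\qquad |v|\le C\delta,\qquad\|Dv\|\le C.\tag{B.1}$$

Take a smooth partition of unity $(\chi_R)$ with $\chi_R$ supported in $R^{1/4}$ and $|\nabla\chi_R|\le C/\ell(R)$. Let $\eta_R$ be a rescaled copy of a fixed smooth probability density, supported in the interior of $R$.

Let $s_R$ be the sum of $\int\chi_{R'}\,r$ over $R'=R$ and all descendants $R'$ of $R$. These cubes have disjoint interiors and lie in $R^1$, so $|s_R|\le C\ell(R)^n$. For the root, $s_R=\int r=0$. Define
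$$r_R=\chi_R\,r-s_R\eta_R+\sum_{R'\text{ child of }R}s_{R'}\eta_{R'}.$$
Then $\sum_Rr_R=r$. Each $r_R$ has integral zero, is supported in the interior of $R^{1/2}$, and satisfies $|r_R|+\ell(R)|\nabla r_R|\le C$.

On a cube, a compactly supported smooth function $G$ of integral zero is the divergence of a compactly supported field $w$, with $\|w\|_{C^1}\le C\|G\|_{C^1}$ at unit scale. To see this, fix a one-dimensional bump $\eta$ of integral one, and set
$$G_i=\eta(x_1)\cdots\eta(x_i)\int G\,dx_1\cdots dx_i,\qquad w_i=\int_{-\infty}^{x_i}(G_{i-1}-G_i)\,dx_i,$$
where $G_0=G$ and $G_n=0$. After rescaling, we obtain fields $v_R$ supported in $R^{1/2}$ with $\operatorname{div}v_R=r_R$, $|v_R|\le C\ell(R)$ and $\|Dv_R\|\le C$. Their supports have bounded overlap, so $v=\sum_R v_R$ satisfies (B.1).

Let $\rho_t=(1-t)\rho_0+t\rho_1$. Then
$$\|D(v/\rho_t)\|\le C+C|v|/\delta\le C,$$
and $v/\rho_t$ tends to zero at $\partial Q$. So $v/\rho_t$ extends by zero to a $C$-Lipschitz field on $\mathbb R^n$. Its time-one flow $\phi$ is $e^C$-bi-Lipschitz, fixes $\partial Q$, and is smooth on $\Omega$. Since $\partial_t\rho_t+\operatorname{div}(\rho_t\cdot v/\rho_t)=0$, it pushes $\rho_0\,dx$ to $\rho_1\,dx$. ∎

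### B.3 Smoothing with Uniform Bounds

**Lemma B.2.** *Let $n\ne4$ and let $h:Q\to\mathbb R^n$ have $\operatorname{BiLip}h\le L$. There is a homeomorphism $g:Q\to h(Q)$, equal to $h$ on $\partial Q$ and a smooth embedding on $\Omega$, such that*
$$\operatorname{BiLip}g\le C,\qquad \|D^2g\|\le C/\delta,\qquad C=C(n,L).$$

*Proof.* We treat all $L$-bi-Lipschitz maps $h$ simultaneously. Every finite list and compact family below is therefore independent of both $h$ and the cube under consideration.

*Rescaling.* Let $R$ have centre $x_R$, and put $\ell=\ell(R)$. Fix a point $b_R\in\ell\mathbb Z^n$ nearest to $h(x_R)$. The *rescaling at $R$* of a map $e:\Omega\to\mathbb R^n$ is
$$y\mapsto\big(e(x_R+\ell y)-b_R\big)/\ell .$$
Sets and self-maps of $\Omega$ are rescaled using the coordinate $y$ alone. If $R'$ is a neighbour of $R$, then $(b_{R'}-b_R)/\ell$ is bounded and lies in a fixed dyadic lattice. Hence only finitely many changes of coordinates relate the rescalings at neighbouring cubes.

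Call a family of homeomorphisms of $\Omega$ *controlled* if, in the metric $|dx|/\delta(x)$, its members and their inverses are uniformly equicontinuous and move points by a uniformly bounded distance. We use three properties.

- The composition of two controlled families is controlled.
- Consider homeomorphisms supported in the interiors of disjoint sets $R^{3/4}$. If their rescalings lie in a fixed compact family, they form a controlled family.
- If $\Psi$ ranges over a controlled family, the rescalings of $h\circ\Psi$ on $R^{3/4}$ are bounded, equicontinuous and uniformly injective. By Arzelà–Ascoli, their closure is a compact set of embeddings.

*The induction.* Colour the cubes with colours $1,\dots,N$, where $N=N(n)$, so that neighbours have different colours. Define
$$K_c^t=\bigcup\{R^t:R\text{ has colour at most }c\},\qquad t_c=\tfrac14\,16^{-c},\qquad K_c=K_c^{t_c}.$$
We construct embeddings $h_c:\Omega\to h(\Omega)$, for $c=0,\dots,N$, with the following properties.

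1. $h_c=h\circ\Psi_c$, where $\Psi_c$ lies in a controlled family.
2. $h_c$ is a smooth embedding near $K_c$. For $R$ of colour at most $c$, the rescaling of $h_c|_{R^{t_c}}$ belongs to a finite list.
3. The structure $h_c^*$ is isotopic to the standard structure rel $K_c$.

Start with $h_0=h$. Here $K_0$ is empty and property 3 is (T2b). Now suppose $h_{c-1}$ has been constructed, and write $t=t_{c-1}$.

For a cube $R$ of colour $c$, its *type* consists of two pieces of data: the rescaled arrangement of $R$ and its coloured neighbours, and the rescaling of $h_{c-1}$ on $K_{c-1}\cap R^{3/4}$. By property 2, there are finitely many types. The sets $R^{3/4}$ of colour $c$ are disjoint, so we may modify the map in all of them independently.

*Step 1: reduce to finitely many local problems.* Fix a type. The rescalings of $h_{c-1}$ on $R^{3/4}$ have as closure a compact set of embeddings, all of which agree on $K_{c-1}$. For each member $p$ of this set, apply (T1) in rescaled coordinates with
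$$U=\operatorname{int}R^{3/4},\qquad C=R^{1/2},\qquad D=K_{c-1}^{t/2}\cap U,\qquad D'=K^t_{c-1}\cap U.$$
Cover the compact set by finitely many compact subsets, each contained in one of the resulting neighbourhoods $\mathcal N$.

Applying the corresponding isotopy in each cube of colour $c$ gives a map $h'=h_{c-1}\circ\psi_1$. Its rescaling on each $R^{1/2}$ equals one of finitely many embeddings $p$. By the continuity in (T1), $\psi_1$ lies in a controlled family. The isotopy $\psi_s$ fixes $K_{c-1}^{t/2}$, so $(h')^*$ is isotopic to the standard structure rel $K_{c-1}^{t/4}$.

*Step 2: solve them compatibly, without bounds.* By (T2a), there is an arbitrarily small isotopy $\phi_s$ of $\Omega$, fixing $K_{c-1}^{t/4}$, such that $h'\circ\phi_1$ is a smooth embedding.

For $R$ of colour $c$, apply (T1) with the inclusion as the reference embedding, and with
$$U=\operatorname{int}R^{3/8},\qquad C=R^{1/4},\qquad D=K_{c-1}^{t/8}\cap U,\qquad D'=K_{c-1}^{t/4}\cap U.$$
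Choose $\phi_s$ so small that $e_s=\phi_s^{-1}|_U$ lies in $\mathcal N$ for all $s$ and all such $R$. Then $s\mapsto\psi_1^{e_s}$ is an isotopy, compactly supported in $U$, that fixes $D$ and equals $\phi_s$ on $R^{1/4}$. Combine these isotopies into one isotopy $\theta_s$ of $\Omega$, and put $h''=h'\circ\theta_1$.

The map $h''$ equals $h'\circ\phi_1$ on each $R^{1/4}$ of colour $c$, and equals $h_{c-1}$ on $K_{c-1}^{t/8}$. The union of these sets is a neighbourhood of $K_c$, so $h''$ is a smooth embedding near $K_c$. The isotopy $\theta_s^{-1}\circ\phi_s$ is stationary on the same neighbourhood, and
$$h''\circ\theta_1^{-1}\circ\phi_1=h'\circ\phi_1$$
is a smooth embedding. Hence $h''$ has property 3 for $K_c$.

*Step 3: choose the solutions from a finite list.* Fix a type and one of its finitely many embeddings $p$. For every corresponding cube, work in rescaled coordinates and put
$$X=\operatorname{int}R^{1/2},\qquad Y=(X\setminus\operatorname{int}R^{3/8})\cup(K_c\cap X).$$
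The pair $(X,Y)$ depends only on the type.

On $X$, the rescaling of $h''$ is $p\circ\theta$, where $\theta$ is the rescaling of $\theta_1$. The structure $(p\circ\theta)^*$ equals $p^*$ near $X\setminus\operatorname{int}R^{3/8}$, and is standard near $K_c\cap X$. So all the structures that arise agree near $Y$. By (T2c), they fall into finitely many isotopy classes rel $Y$.

From each class choose one homeomorphism $\theta$ that occurs. In every cube, replace $\theta$ by the chosen representative of its class, and call the resulting map $h_c$.

There are finitely many representatives in all, so property 1 holds. Each representative fixes $K_{c-1}^{t/8}$ and makes $p\circ\theta$ a smooth embedding near $K_c\cap X$, so property 2 holds. The isotopies rel $Y$ in the different cubes extend by the identity and combine. They show that $h_c^*$ is isotopic to $(h'')^*$ rel $K_c$, which gives property 3 and completes the induction.

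*Conclusion.* Put $g=h_N$. Since $K_N=\Omega$, this is a smooth embedding, and its rescalings near the cubes $R$ form a finite list. Therefore
$$\|Dg\|\le C,\qquad\|(Dg)^{-1}\|\le C,\qquad\|D^2g\|\le C/\delta.$$
By property 1, $|\Psi_N(x)-x|\le C\delta(x)$. So $g$ extends to a homeomorphism $Q\to h(Q)$ that equals $h$ on $\partial Q$. It is $C$-Lipschitz because $Q$ is convex.

To bound the inverse, take $y,y'\in h(Q)$. If the segment $[y,y']$ misses $h(\partial Q)$, it lies in $h(\Omega)$ and we integrate the derivative of $g^{-1}$ along it. Otherwise let $y_1,y_2$ be its first and last points in $h(\partial Q)$. The derivative bound applies on $[y,y_1)$ and $(y_2,y']$, while $g^{-1}=h^{-1}$ at $y_1$ and $y_2$. In either case,
$$|g^{-1}(y)-g^{-1}(y')|\le\max(C,L)\,|y-y'|.\qquad∎$$

### B.4 Proofs of the Results of Section 2

**Proof of Proposition 2.3.** Let $g_0$ be given by Lemma B.2. Its Jacobian $\rho=|\det Dg_0|$ is tame, with a constant depending only on $n$ and $\operatorname{BiLip}h$. Let $\bar\rho$ be the mean of $\rho$. Lemma B.1 gives a map $\phi$ that pushes $\bar\rho\,dx$ to $\rho\,dx$. Then $g=g_0\circ\phi$ pushes $\bar\rho\,dx$ to Lebesgue measure on $h(Q)$, so its Jacobian is constant. It equals $h$ on $\partial Q$ and has the required bound. ∎

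**Proof of Theorem 2.2.** Triangulate $A$ smoothly. Each $n$-simplex splits into $n+1$ smooth cubes, according to which barycentric coordinate is largest. Subdividing these cubes gives finitely many smooth embeddings $\sigma_i:Q\to A$, whose images $A_i$ cover $A$ and have disjoint interiors. We take them so small that each $h(A_i)$ lies in the domain of a chart $\varphi_i$ from the definition of a locally standard measure.

Call a bijection $\Theta$ of $A$ *cellular* if it maps each $A_i$ onto itself by a bi-Lipschitz map fixing $\sigma_i(\partial Q)$ pointwise. Such a map fixes $\partial A$, and we claim that it is bi-Lipschitz.

Use the geodesic metric $\mathsf d$ on $A$, which is comparable to the Euclidean one. If $x\in A_i$ and $y\notin A_i$, then $x$ lies within $\mathsf d(x,y)$ of a point of $\sigma_i(\partial Q)$. That point is fixed, so $\mathsf d(\Theta x,x)\le C\,\mathsf d(x,y)$. The same bound holds for $y$ when $x$ and $y$ share no cell. Thus $\Theta$ is Lipschitz, and so is its inverse, which is also cellular.

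Apply Proposition 2.3 to $h_i=\varphi_i\circ h\circ\sigma_i$ to obtain maps $g_i$. The maps $\sigma_i\circ h_i^{-1}\circ g_i\circ\sigma_i^{-1}$ define a cellular map $\Theta_1$. Let $\lambda$ be the uniform probability measure on $Q$, and put
$$m_i=P^\star(h(A_i))>0,\qquad\nu=\sum_im_i\,\sigma_i\#\lambda.$$
The sets $h(\sigma_i(\partial Q))$ are $P^\star$-null, so $\sum_i m_i=1$. Since $g_i$ has constant Jacobian and $\varphi_i$ carries $P^\star$ to Lebesgue measure,
$$(h\circ\Theta_1)\#\nu=P^\star.$$

Next choose a measure $\mu$ with a smooth positive density on $A$, agreeing with $P_Z$ near $\partial A$, such that $\mu(A_i)=m_i$ for all $i$. To construct it, multiply $P_Z$ by a smooth positive function that equals one on a thin collar of $\partial A$ and is small elsewhere, so that each $A_i$ has mass below $m_i$. Then add a bump inside each cell.

The density of $\sigma_i^{-1}\#(\mu|_{A_i})$ is smooth and positive on $Q$, hence tame. Applying Lemma B.1 in each cell gives a cellular $\Theta_2$ with $\Theta_2\#\mu=\nu$. By (T3), some diffeomorphism $\Theta_3$ fixing $\partial A$ has $\Theta_3\#P_Z=\mu$. Take $\Psi=\Theta_1\circ\Theta_2\circ\Theta_3$. ∎

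**Proof of Theorem 2.1.** Clearly (b) implies (a). The reverse implication is the compactness argument of Cornish et al. Under (a), the sets $f_j(A)$ have bounded diameter, and by tightness they stay in a bounded region. A subsequence of $(f_j)$ then converges uniformly to a bi-Lipschitz map $f$, and $f\#P_Z=P^\star$.

Under (b), $f$ is a homeomorphism from $A$ onto $\operatorname{supp}P^\star$. Since $P_Z$ is locally standard, so is $P^\star$. This gives (c).

Under (c), the charts $\varphi$ make $\operatorname{supp}P^\star$ a compact Lipschitz manifold homeomorphic to $A$. By (T4), there is a homeomorphism $h:A\to\operatorname{supp}P^\star$ that is bi-Lipschitz in local charts. By compactness, it is bi-Lipschitz for the Euclidean metrics. Theorem 2.2 now gives (b). ∎

### B.5 Continuously Indexed Flows

In this section and the next, write $A=\operatorname{supp}P_Z$ and $B=\operatorname{supp}P^0$. We use the standard inequality
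$$\alpha(S)\le\frac{D_{\mathrm{KL}}(\alpha\|\beta)+\log2}{\log(1/\beta(S))},\tag{B.2}$$
valid for probability measures $\alpha,\beta$ and events $S$.

**Proof of Theorem 3.1.** By Pinsker's inequality, the total variation distance between $J_j$ and $J_j^\star$ tends to zero. Let $r_j$ be the law of $U_j$.

Suppose the first alternative fails. Along a subsequence, there are $M$ and $a>0$ such that
$$r_j\{u:\operatorname{BiLip}F_j(\cdot\,;u)\le M\}\ge a.$$
Under the models, the laws of $Z$ and $X$ are tight. So for some $T$, the sets
$$E_j=\{u:\operatorname{BiLip}F_j(\cdot\,;u)\le M,\ |F_j(0;u)|\le T\}$$
satisfy $r_j(E_j)\ge a/2$ for large $j$.

Fix $z_0\in A$ and $\varepsilon>0$, and let $D$ be the closed ball of radius $\varepsilon$ about $z_0$. Put
$$S_j=\{u:\operatorname{dist}(F_j(D;u),B)>\varepsilon\}.$$
Then
$$\int_Dp_j(S_j\mid z)\,P_Z(dz)\le J_j\big(\operatorname{dist}(X,B)>\varepsilon\big)\to0.$$
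Since $P_Z(D)>0$, there are $z_j\in D$ with $p_j(S_j\mid z_j)\to0$. By overlap and (B.2), $p_j(S_j\mid z)\to0$ uniformly on compact sets. Hence $r_j(S_j)\to0$.

Similarly, let $D'$ be the closed ball of radius $\varepsilon$ about a point $x_0\in B$, and put
$$S_j'=\{u:F_j^{-1}(D';u)\cap A=\emptyset\}.$$
The event $\{X\in D',\,U\in S_j'\}$ is $J_j$-null, so its $J_j^\star$-probability tends to zero. Also $\liminf_jP_j^\star(D')>0$. The same argument, using the overlap of $q_j$ and the tightness of $(P_j^\star)$, gives $J_j^\star(U\in S'_j)\to0$. Hence $r_j(S_j')\to0$.

Let $z_0$ and $x_0$ range over countable dense subsets of $A$ and $B$, and let $\varepsilon$ range over the positive rationals. By a diagonal argument, we can choose $u_j\in E_j$ that eventually avoid each of the sets $S_j$ and $S_j'$. The maps $f_j=F_j(\cdot\,;u_j)$ then satisfy
$$\operatorname{dist}(f_j(z_0),B)\to0,\qquad\operatorname{dist}(f_j^{-1}(x_0),A)\to0.$$
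By Arzelà–Ascoli, a subsequence of $(f_j)$ converges locally uniformly, together with its inverses, to a bi-Lipschitz homeomorphism $f$ of $\mathbb R^d$. The limit has $f(A)\subset B$ and $f^{-1}(B)\subset A$, so $f(A)=B$. ∎

**Proof of Corollary 3.2.** Theorem 3.1 gives a bi-Lipschitz homeomorphism $h$ of $\mathbb R^d$ with $h(A)=\operatorname{supp}P^\star$. The map $\Psi$ from Theorem 2.2 fixes $\partial A$, so it extends by the identity to a bi-Lipschitz homeomorphism of $\mathbb R^d$. Take $f=h\circ\Psi$. ∎

### B.6 Augmented Flows

**Proof of Theorem 3.3.** Let $M=\sup_j\operatorname{BiLip}G_j$, and let $\varepsilon_j\to0$ be the total variation distances in the statement. Write $G_j=(a,w)$ and $G_j^{-1}=(b,y)$, where $a$ and $b$ take values in $\mathbb R^d$.

Let $U,V$ be independent standard Gaussians in $\mathbb R^{k_j}$. For $t\in I=[0,\pi/2]$, define the random maps
$$f_j(z)=a(z,U),\qquad H_j(z,t)=b\big(a(z,U),\ w(z,U)\cos t+V\sin t\big),$$
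$$g_j(x)=b(x,V),\qquad H'_j(x,t)=a\big(b(x,V),\ y(x,V)\cos t+U\sin t\big).$$
All four are $M^2$-Lipschitz in the space variable. At $t=0$, both $H_j$ and $H_j'$ are the identity. At $t=\pi/2$, they equal $g_j\circ f_j$ and $f_j\circ g_j$ respectively. We show that they converge along a subsequence to homotopies inside $A$ and $B$.

*A random starting point.* Let $Z\sim P_Z$ be independent of $(U,V)$. Independently of $V$, couple $G_j(Z,U)$ with a pair $(X,W)\sim P_j^\star\otimes\gamma_{k_j}$ so that they agree with probability $1-\varepsilon_j$. On that event, $f_j(Z)=X$ and $H_j(Z,\cdot)=\xi$, where
$$\xi(t)=b(X,W_t),\qquad W_t=W\cos t+V\sin t.$$
Each $(X,W_t)$ has law $P_j^\star\otimes\gamma_{k_j}$, so the law of $\xi(t)$ is within $\varepsilon_j$ of $P_Z$ in total variation.

For $s<t$, put $m=(s+t)/2$ and $\vartheta=(t-s)/2$. Then
$$W_t=W_m\cos\vartheta+W_{m+\pi/2}\sin\vartheta,\qquad W_s=W_m\cos\vartheta-W_{m+\pi/2}\sin\vartheta,$$
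and $W_{m+\pi/2}$ is a standard Gaussian independent of $(X,W_m)$. Given $(X,W_m)$, each coordinate of $\xi(t)-\xi(s)$ is an odd, $2M\vartheta$-Lipschitz function of this Gaussian. The Gaussian Poincaré inequality gives
$$\mathbb E|\xi(t)-\xi(s)|^2\le dM^2(t-s)^2.$$
This bound does not depend on $k_j$. By Kolmogorov's criterion, the curves $H_j(Z,\cdot)$ are tight in $C(I;\mathbb R^d)$. We also have $\operatorname{dist}(H_j(Z,t),A)\to0$ in probability for each $t$, and $f_j(Z)\to P^0$ in distribution.

*A fixed starting point.* Fix $z\in A$ and $\eta>0$. The event $\{|Z-z|<\eta\}$ is independent of $(U,V)$ and has a fixed positive probability. On it, replacing $Z$ by $z$ changes $f_j$ and $H_j$ by at most $M^2\eta$. Conditioning on this event and letting $\eta\to0$ shows that $f_j(z)$ and $H_j(z,\cdot)$ are tight, and that
$$\operatorname{dist}(f_j(z),B)\to0,\qquad\operatorname{dist}(H_j(z,t),A)\to0\qquad\text{in probability}.$$
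The symmetric argument applies to $g_j$ and $H_j'$ at each $x\in B$, because every open ball about $x$ has $P_j^\star$-probability bounded below for large $j$.

*Passing to the limit.* Together with the Lipschitz bounds, these estimates show that
$$\big(f_j,\ g_j,\ H_j|_{A\times I},\ H'_j|_{B\times I}\big)$$
is tight for locally uniform convergence. Let $(f,g,H,H')$ be a subsequential limit in distribution. Almost surely,
$$f(A)\subset B,\qquad g(B)\subset A,\qquad H(A\times I)\subset A,\qquad H'(B\times I)\subset B,$$
first on countable dense sets and then everywhere by continuity. The identities at $t=0$ and $t=\pi/2$ are closed conditions, so they also hold almost surely. Any such realisation gives homotopies $g\circ f\simeq\mathrm{id}_A$ and $f\circ g\simeq\mathrm{id}_B$. ∎
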